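# Unconditional Convergence of Preconditioned Hermitian and Skew-Hermitian Splitting Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study norm convergence of the preconditioned Hermitian and skew-Hermitian splitting iteration for an injective operator $A=H+S$ on a separable Hilbert space. Here $H\ge0$ is self-adjoint, $S$ is skew-adjoint, both may be unbounded, and the preconditioner is positive, bounded and boundedly invertible. We determine exactly those $H$ for which, whatever $S$ is, convergence for one parameter implies convergence for all: they are the bounded operators and the Fredholm operators. For bounded $H$, convergence is equivalent to strong stability of the semigroup generated by the negative of the preconditioned operator, and it persists for a class of variable parameters. For Fredholm $H$, the criterion for constant parameters uses generalized inverses of the two parts. For every other $H$ there is a bounded $S$ for which exactly one parameter gives convergence. This extends the matrix theorem of Bai, Golub and Li, whose eigenvalue condition is not sufficient in infinite dimensions.

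**Keywords:** Hermitian and skew-Hermitian splitting, positive semidefinite operator, Peaceman–Rachford iteration, strong stability, unconditional convergence.

**AMS Subject Classifications:** 65F10, 65J10, 47A45, 47D06.

## 1 Introduction

Let $X$ be a separable complex Hilbert space. We are concerned with the linear equation

$$Ax=b,\qquad A=H+S\ \text{ injective},\qquad H=H^*\ge 0,\qquad S=-S^*,\qquad b\in\operatorname{ran}A. \tag{1.1}$$

The operators may be unbounded, and $\operatorname{dom}A=\operatorname{dom}H\cap\operatorname{dom}S$. Since $\operatorname{Re}\langle Ax,x\rangle=\langle Hx,x\rangle$, injectivity means that $\operatorname{null}H\cap\operatorname{null}S=\{0\}$.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [5] alternates between shifted equations for $H$ and for $S$. For matrices with $H$ positive definite, it converges for every shift $\alpha>0$. Benzi and Golub [7] obtained the same conclusion for saddle-point matrices. Bai, Golub and Li [4] then settled the semidefinite matrix case: the preconditioned (PHSS) iteration converges exactly when the preconditioned matrix has no eigenvalue on the imaginary axis. In particular, convergence is *unconditional*, in that it holds for every $\alpha$ or for none. Later matrix results treat singular systems [3] and splittings into two arbitrary positive semidefinite parts [15].

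In Hilbert space, HSS is an instance of the Peaceman–Rachford method studied by Lions and Mercier [12]. Norm convergence is known under sufficient conditions such as strong or uniform monotonicity of one part [9, §6.4.2], and for coupled port-Hamiltonian systems on a finite time interval [10]. For the *unsplit* Cayley transform of a maximal accretive operator, Sz.-Nagy and Foias [18] proved that strong stability is equivalent to that of the semigroup; see [2] for recent work on this correspondence. We know of no earlier necessary and sufficient condition of this kind for HSS in infinite dimensions.

The matrix argument does not carry over. In infinite dimensions the iteration can converge although its spectral radius is one. It can also fail although $A$ is bounded, is boundedly invertible and has no imaginary eigenvalue. Our main result, Theorem 3.1, covers every $H$ in (1.1). Without preconditioning, it says the following about norm convergence from all initial guesses.

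- If $H$ is bounded, HSS converges for one $\alpha$, equivalently for all, if and only if $e^{-tA}\to0$ strongly. It then also converges for the variable parameters in (3.1).
- If $H$ is Fredholm, the equivalence for constant $\alpha$ holds with $A$ replaced by an operator built from generalized inverses of $H$ and $S$.
- If $H$ is neither, unconditional convergence is false: for a suitable bounded $S$, the iteration converges for exactly one $\alpha$.

These are criteria for convergence, and we make no claim about rates.

Section 2 describes the method. Section 3 proves the main theorem and derives spectral tests from it. Section 4 gives applications to Galerkin matrices, block tridiagonal operators and a convection–diffusion equation.

## 2 The Preconditioned HSS Method in Hilbert Space

Let $P$ be a bounded positive self-adjoint operator with a bounded inverse.

**The PHSS Iteration Method.** Choose positive numbers $\alpha_k$ and $x^{(0)}\in\operatorname{dom}S$. For $k=0,1,2,\dots$, solve

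$$\begin{cases}(\alpha_kP+H)x^{(k+\frac12)}=(\alpha_kP-S)x^{(k)}+b,\\[2pt] (\alpha_kP+S)x^{(k+1)}=(\alpha_kP-H)x^{(k+\frac12)}+b.\end{cases}$$

We say that the method *converges* if $x^{(k)}$ tends in norm to the solution of (1.1) for every $x^{(0)}\in\operatorname{dom}S$. This property does not depend on $b$. "Convergence for $\alpha$" refers to the constant choice $\alpha_k=\alpha$.

Put $R=P^{1/2}$ and

$$\widehat H=R^{-1}HR^{-1},\qquad \widehat S=R^{-1}SR^{-1},\qquad \widehat A=\widehat H+\widehat S .$$

Then $\widehat H\ge0$ is self-adjoint and $\widehat S$ is skew-adjoint. The substitution $\widehat x=Rx$ turns PHSS into the iteration for $\widehat H,\widehat S$ with preconditioner $I$. In particular, both half-steps are uniquely solvable. We call $H$ *Fredholm* if its null space is finite-dimensional and its range is closed. The operator $\widehat H$ is bounded, or Fredholm, exactly when $H$ is.

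The matrix theorem that we extend is the following.

**Theorem 2.1** (Bai, Golub and Li [4, Theorem 3.1]). *Let $\dim X<\infty$ and $\alpha>0$. Then PHSS converges for $\alpha$ if and only if $\widehat A$ has no eigenvalue in $i\mathbf R$, or equivalently, no eigenvector of $\widehat S$ lies in $\operatorname{null}\widehat H$.*

A contraction $T$ is *strongly stable* if $T^kx\to0$ for all $x$, and the same term is used for semigroups. It is *completely nonunitary* if it is not unitary on any nonzero reducing subspace. For a maximal accretive operator $Z$, the Cayley transform

$$\mathcal C(Z)=(I-Z)(I+Z)^{-1}$$

is a contraction. It is self-adjoint if $Z$ is self-adjoint, and unitary if $Z$ is skew-adjoint.

Let $P=I$ and $\alpha_k=\alpha$, and let $e_k$ be the error of $x^{(k)}$. With $w_k=(I+S/\alpha)e_k$, we have

$$w_k=T_\alpha^kw_0,\qquad 2e_k=\bigl(I+\mathcal C(S/\alpha)\bigr)w_k,\qquad T_\alpha:=\mathcal C(H/\alpha)\,\mathcal C(S/\alpha). \tag{2.1}$$

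As $x^{(0)}$ ranges over $\operatorname{dom}S$, the vector $w_0$ ranges over $X$.

**Lemma 2.2.** *Let $G\ge0$ be self-adjoint, let $U$ be unitary, and put $T=\mathcal C(G)U$.*

*(a) Suppose that $\operatorname{null}G\cap\operatorname{null}(I+U)=\{0\}$. Then $T$ is strongly stable if and only if $(I+U)T^k\to0$ strongly.*

*(b) $T$ is completely nonunitary if and only if $\operatorname{null}G$ contains no nonzero closed subspace that reduces $U$.*

*Proof.* Put $K=\mathcal C(G)$. Since $I-K^2=4G(I+G)^{-2}$, we have $\|Kz\|=\|z\|$ exactly when $z\in\operatorname{null}G$, and then $Kz=z$.

(a) Only sufficiency needs proof. Let $w_k=T^kw_0$ and $z_k=Uw_k$, so that $w_k+z_k\to0$. The numbers $\langle(I-K^2)z_k,z_k\rangle=\|w_k\|^2-\|w_{k+1}\|^2$ tend to zero, and hence $(I-K^2)z_k\to0$. Therefore

$$w_{k+2}=Kz_{k+1}=-Kw_{k+1}+o(1)=-K^2z_k+o(1)=w_k+o(1).$$

Thus $T^k\to0$ pointwise on $\operatorname{ran}(I-T^2)$. A contraction and its adjoint have the same fixed vectors, so this range is dense if $I-T^2$ is injective.

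Let $T^2w=w$. Then $(I+U)w=\lim_k(I+U)T^{2k}w=0$. It follows that $\|Kw\|=\|Tw\|=\|w\|$, so $w\in\operatorname{null}G$. The hypothesis gives $w=0$.

(b) Suppose $T$ is unitary on a reducing subspace $M$. For $w\in M$ we have $\|KUw\|=\|Uw\|$, so $Tw=Uw\in\operatorname{null}G$. Hence $M=TM=UM\subset\operatorname{null}G$, and $M$ reduces $U$. Conversely, a closed subspace of $\operatorname{null}G$ that reduces $U$ also reduces $K$ and $T$, and $T=U$ on it. □

Because $I+\mathcal C(S/\alpha)$ is injective, part (a) and (2.1) show that, for $P=I$,

$$\text{the method converges for }\alpha\iff T_\alpha\text{ is strongly stable}. \tag{2.2}$$

By part (b), $T_\alpha$ is completely nonunitary if and only if

$$\operatorname{null}H\text{ contains no nonzero closed subspace that reduces }S. \tag{2.3}$$

Condition (2.3) is therefore necessary for convergence. For matrices it is the condition of Theorem 2.1.

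## 3 Convergence Theorems

We call a sequence of positive parameters *admissible* if

$$\sum_k\frac1{\alpha_k}=\infty\qquad\text{and}\qquad\sum_k\Bigl(\frac{\alpha_k}{\alpha_{k+1}}-1\Bigr)_+<\infty. \tag{3.1}$$

Examples are sequences of bounded variation with a positive limit, and nondecreasing sequences with $\sum1/\alpha_k=\infty$. Summable parameter changes are a familiar hypothesis for the Douglas–Rachford method [13].

When $H$ is Fredholm, the Moore–Penrose inverse $\widehat H^\dagger$ is bounded and nonnegative. Let $Y=(\operatorname{null}\widehat S)^\perp$, with orthogonal projection $\Pi$. The part $\widehat S_Y$ of $\widehat S$ in $Y$ is injective and has a skew-adjoint, possibly unbounded, inverse. We define the maximal accretive operator

$$\widehat A^{\sharp}=\widehat S_Y^{-1}+\Pi\widehat H^\dagger|_Y\qquad\text{on }Y .$$

**Theorem 3.1.** *Let $H\ge0$ be self-adjoint, and let $P$ be positive, bounded and boundedly invertible. In (a) and (b), let $S$ be any skew-adjoint operator for which $H+S$ is injective.*

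*(a) If $H$ is bounded, the following are equivalent:*

- *(i) PHSS converges for some $\alpha>0$;*
- *(ii) PHSS converges for every $\alpha>0$;*
- *(iii) PHSS converges for every admissible sequence $(\alpha_k)$;*
- *(iv) the semigroup $e^{-t\widehat A}$ is strongly stable.*

*(b) If $H$ is Fredholm, then (i) and (ii) are each equivalent to strong stability of $e^{-t\widehat A^\sharp}$ on $Y$.*

*(c) If $H$ is neither bounded nor Fredholm, then for each $\alpha_*>0$ there is a bounded skew-adjoint $S$, with $H+S$ injective, such that PHSS converges for $\alpha$ if and only if $\alpha=\alpha_*$.*

*Consequently, (i) implies (ii) for all skew-adjoint $S$ with $H+S$ injective if and only if $H$ is bounded or Fredholm.*

The proof rests on a comparison between a splitting and a semigroup. We state it in a form that serves both (a) and (b).

Let $G\ge0$ be bounded on $X$, and put $B=G^{1/2}$. Let $Y$ now be any closed subspace, with orthogonal projection $\Pi$, and let $N$ be skew-adjoint on $Y$. Then $F=N+\Pi G|_Y$ is maximal accretive on $Y$, and $\operatorname{Re}\langle Fx,x\rangle=\|Bx\|^2$. Set

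$$\mathcal G=\{(e,s)\in\operatorname{dom}N\times X:\ \Pi s=Ne\}.$$

For $(e,s)\in\mathcal G$ we have $\operatorname{Re}\langle s,e\rangle=0$. For $\tau>0$, the map $(e,s)\mapsto e+\tau s$ is a bijection of $\mathcal G$ onto $X$. The unitary operator $U_\tau=\mathcal C(\tau N)\oplus(-I)$ on $Y\oplus Y^\perp$ sends $e+\tau s$ to $e-\tau s$.

A *trajectory* with steps $\tau_k>0$ consists of pairs $(e_k,s_k)\in\mathcal G$ and vectors $y_k\in X$ such that

$$z_k:=e_k-\tau_ks_k=(I+\tau_kG)y_k,\qquad w_{k+1}:=e_{k+1}+\tau_ks_{k+1}=(I-\tau_kG)y_k. \tag{3.2}$$

For a constant step $\tau$, trajectories correspond to the orbits $(w_k)$ of $\mathcal C(\tau G)U_\tau$, and $2e_k=(I+U_\tau)w_k$.

**Proposition 3.2.** *(a) Suppose that $e^{-tF}$ is strongly stable, $\sum\tau_k=\infty$ and $\sum(\tau_{k+1}/\tau_k-1)_+<\infty$. Then $e_k\to0$ along every trajectory.*

*(b) If $\mathcal C(\tau G)U_\tau$ is strongly stable for some $\tau>0$, then $e^{-tF}$ is strongly stable.*

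We show that orbits of the split and the unsplit iteration are almost-orbits of one another, in the spirit of [16]. The splitting errors need not be summable. They enter through $B$, however, and so the dissipation absorbs them.

*Proof of (a). Step 1: the unsplit iteration.* Put $\gamma_k=\max\{1,\tau_{k+1}/\tau_k\}$. Then $\prod\gamma_k<\infty$, so $(\tau_k)$ is bounded. Its increases are summable and it is positive, so

$$\sum_k|\tau_{k+1}-\tau_k|<\infty. \tag{3.3}$$

We claim that for every $m$,

$$\mathcal C(\tau_kF)\cdots\mathcal C(\tau_mF)\to0\quad\text{strongly as }k\to\infty. \tag{3.4}$$

We use the classical translation representation of Lax and Phillips. For $x\in\operatorname{dom}F$ we have $\frac d{dt}\|e^{-tF}x\|^2=-2\|Be^{-tF}x\|^2$. By strong stability, the map $x\mapsto\sqrt2\,Be^{-(\cdot)F}x$ is an isometry of $Y$ into $L^2(0,\infty;X)$. It intertwines $e^{-tF}$ with left translation, and hence $\mathcal C(\tau F)$ with $\mathcal C(-\tau\,d/dt)$.

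The latter contraction multiplies $e^{-\lambda t}v$ by $(1-\tau\lambda)/(1+\tau\lambda)$. These functions, for $\lambda>0$ and $v\in X$, span a dense subspace. Since $(\tau_k)$ is bounded and not summable,

$$\prod_{k\ge m}\Bigl(\frac{1-\tau_k\lambda}{1+\tau_k\lambda}\Bigr)^2=\prod_{k\ge m}\Bigl(1-\frac{4\tau_k\lambda}{(1+\tau_k\lambda)^2}\Bigr)=0 .$$

This proves (3.4).

*Step 2: dissipation along a trajectory.* From (3.2) and $\operatorname{Re}\langle s_k,e_k\rangle=0$, we get

$$\|w_{k+1}\|^2=\|z_k\|^2-4\tau_k\|By_k\|^2,\qquad\|z_{k+1}\|\le\gamma_k\|w_{k+1}\|.$$

So the sequences $z_k,w_k,y_k,e_k$ are bounded, and

$$4\tau_k\|By_k\|^2\le\|z_k\|^2-\|z_{k+1}\|^2+(\gamma_k^2-1)\|w_{k+1}\|^2 .$$

Let $\ell^2_\tau$ be the space of sequences $(v_k)$ with $\sum\tau_k\|v_k\|^2<\infty$. Summing the last inequality gives $(By_k)\in\ell^2_\tau$. Since $G$ is bounded and commutes with $B$, the sequences $(Bz_k)$ and $(Bw_{k+1})$ lie in $\ell^2_\tau$ too. By (3.3), shifting the index of a bounded sequence does not affect membership in $\ell^2_\tau$. The identity

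$$e_{k+1}=\frac{\tau_{k+1}w_{k+1}+\tau_kz_{k+1}}{\tau_k+\tau_{k+1}}$$

now shows that $(Be_{k+1})$ and $(Be_k)$ lie in $\ell^2_\tau$. Hence

$$v_k:=B\bigl(\tfrac12(e_k+e_{k+1})-y_k\bigr)\quad\text{satisfies}\quad\sum_k\tau_k\|v_k\|^2<\infty .$$

*Step 3: comparison.* Apply $\Pi$ to $w_{k+1}-z_k=-2\tau_kGy_k$, and add $\tau_k\Pi G(e_k+e_{k+1})$ to both sides. This gives

$$e_{k+1}-e_k+\tau_kF(e_k+e_{k+1})=2\tau_k\Pi Bv_k. \tag{3.5}$$

Fix $m$, and define $f_m=e_m$ and $f_{k+1}=\mathcal C(\tau_kF)f_k$ for $k\ge m$. Then $d_k=e_k-f_k\in\operatorname{dom}F$ also satisfies (3.5), and $d_m=0$. Taking the real part of the inner product with $p_k=d_k+d_{k+1}$ yields

$$\|d_{k+1}\|^2-\|d_k\|^2=-\tau_k\|Bp_k\|^2+2\tau_k\operatorname{Re}\langle v_k,Bp_k\rangle\le\tau_k\|v_k\|^2 .$$

By (3.4), $f_k\to0$. Thus $\limsup_k\|e_k\|^2\le\sum_{j\ge m}\tau_j\|v_j\|^2$. Letting $m\to\infty$ proves (a).

*Proof of (b).* After rescaling $G$ and $N$, we may assume $\tau=1$. Put $K=\mathcal C(G)$, $T=KU_1$ and $V=\mathcal C(F)$. For $u\in Y$,

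$$\|u\|^2-\|Vu\|^2=4\|B(I+F)^{-1}u\|^2 .$$

Summing along an orbit shows that $(BV^kx)\in\ell^2$ for every $x\in\operatorname{dom}F$.

Take $x\in\operatorname{dom}F^2$, and set $f_k=V^kx$ and $s_k=Ff_k-Gf_k$. Then $(f_k,s_k)\in\mathcal G$. Both $(Bf_k)$ and $(Bs_k)=(BV^kFx-GBf_k)$ lie in $\ell^2$.

Put $w_k=f_k+s_k$ and $z_k=U_1w_k=f_k-s_k$. The equation $(I+F)f_{k+1}=(I-F)f_k$ becomes $w_{k+1}=z_k-G(f_k+f_{k+1})$. Since $K=I-2G(I+G)^{-1}$, we can write this as

$$w_{k+1}=Tw_k+2(I+G)^{-1}Bv_k,\qquad v_k=Bz_k-\tfrac12(I+G)B(f_k+f_{k+1}),$$

where $(v_k)\in\ell^2$.

The row operator $\bigl[\,T\ \ \ 2(I+G)^{-1}B\,\bigr]$ is a contraction, because $K^2+4G(I+G)^{-2}=I$. Hence $d_k=w_k-T^{k-m}w_m$ satisfies $\|d_{k+1}\|^2\le\|d_k\|^2+\|v_k\|^2$ for $k\ge m$. As $T$ is strongly stable, $\limsup_k\|w_k\|^2\le\sum_{j\ge m}\|v_j\|^2$ for every $m$. So $\|f_k\|\le\|w_k\|\to0$.

Since $\operatorname{dom}F^2$ is dense, $V$ is strongly stable. By the theorem of Sz.-Nagy and Foias [18, §III.9], every maximal accretive $F$ satisfies $\lim_{t\to\infty}\|e^{-tF}x\|=\lim_{k\to\infty}\|\mathcal C(F)^kx\|$ for all $x$. This proves (b). □

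Parts (b) and (c) of the theorem also need a perturbation lemma. Let $\mathfrak S$ be the class of orthogonal sums of a strongly stable contraction and a unitary operator whose spectral measure is singular with respect to Lebesgue measure. Either summand may be absent. A completely nonunitary member of $\mathfrak S$ is strongly stable, and every unitary direct summand of a member of $\mathfrak S$ is singular.

The lemma is of Kato–Rosenblum type [11, 17, 8], and we claim no priority for it. The proof combines Rosenblum's square-summability estimate with resolvent means of the kind used by Tomilov [19].

**Lemma 3.3.** *Let $T_0$ and $T$ be contractions such that $T-T_0$ is of trace class. If $T_0\in\mathfrak S$, then $T\in\mathfrak S$.*

*Proof.* Let $\mu$ be normalized Lebesgue measure on the unit circle. For a contraction $Z$, $0<r<1$ and $|\zeta|=1$, put

$$q_r(Z,x)(\zeta)=(1-r^2)\|(I-r\zeta Z)^{-1}x\|^2 .$$

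By Parseval's identity,

$$\int q_r(Z,x)\,d\mu=(1-r^2)\sum_kr^{2k}\|Z^kx\|^2. \tag{3.6}$$

This quantity is at most $\|x\|^2$, and it tends to $\lim_k\|Z^kx\|^2$ as $r\to1$. If $Z$ is a singular unitary operator, then $q_r(Z,x)$ is the Poisson integral of a singular measure and tends to zero almost everywhere. Hence $q_r(T_0,x)\to0$ in measure for every $x$.

Write $T=T_a\oplus T_s$ on $X_a\oplus X_s$, where $T_s$ is the singular part of the unitary part of $T$. We must show that $T_a$ is strongly stable. The minimal unitary dilation of a completely nonunitary contraction has absolutely continuous spectral measure [18, Theorem II.6.4]. The same is therefore true of the minimal unitary dilation $\mathcal U$ of $T_a$.

We first show that the vectors $x$ admitting a constant $c$ with

$$\|p(T)x\|^2\le c\int|p|^2\,d\mu\quad\text{for all polynomials }p \tag{3.7}$$

are dense in $X_a$. Let $u\in X_a$ have spectral measure $\rho\,d\mu$ for $\mathcal U$. Let $\psi_n$ be the outer function with $\psi_n(0)>0$ and $|\psi_n|^2=\min\{1,n/\rho\}$. Then $|\psi_n|\le1$ and $\psi_n(0)\to1$. So $\psi_n\to1$ in $L^2(\mu)$, and by boundedness also in $L^2(\rho\,d\mu)$.

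Let $x_n$ be the projection of $\psi_n(\mathcal U)u$ onto $X_a$. Then $x_n\to u$. Moreover, $p(T)x_n$ is the projection of $(p\psi_n)(\mathcal U)u$, as one sees by approximating $\psi_n$ by its Fejér means. Thus $x_n$ satisfies (3.7) with $c=n$.

Now fix $x\in X_a$ satisfying (3.7). Applying (3.7) to partial sums of the geometric series gives $q_r(T,x)\le c$. By duality, (3.7) also gives $\sum_k|\langle T^kx,f\rangle|^2\le c\|f\|^2$ for all $f\in X$.

Factor $T-T_0=D_1D_2$ with $D_1,D_2$ Hilbert–Schmidt, and let $(g_j)$ be an orthonormal basis of $X$. Taking $f=D_2^*g_j$ and summing over $j$, we obtain

$$\int\|D_2(I-r\zeta T)^{-1}x\|^2\,d\mu\le\sum_k\|D_2T^kx\|^2\le c\|D_2\|_{\rm HS}^2. \tag{3.8}$$

Furthermore,

$$(1-r^2)\|(I-r\zeta T_0)^{-1}D_1\|_{\rm HS}^2=\sum_jq_r(T_0,D_1g_j)\to0\quad\text{in measure}. \tag{3.9}$$

Indeed, each term tends to zero in measure. By (3.6), the integral of the tail $j>J$ is at most $\sum_{j>J}\|D_1g_j\|^2$, uniformly in $r$.

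Combining (3.8) and (3.9) with the identity

$$(I-r\zeta T)^{-1}x=(I-r\zeta T_0)^{-1}x+r\zeta(I-r\zeta T_0)^{-1}D_1\,D_2(I-r\zeta T)^{-1}x$$

shows that $q_r(T,x)\to0$ in measure. Bounded convergence and (3.6) give $T^kx\to0$. By density, $T_a$ is strongly stable. □

*Proof of Theorem 3.1.* By the substitution in Section 2, we may assume $P=I$ and omit the hats.

**(a)** Take $Y=X$, $N=S$, $G=H$ and $\tau_k=1/\alpha_k$. Then $F=A$, and (3.2) is the error recursion of the method. Proposition 3.2(a) gives (iv)⇒(iii). Constant sequences are admissible, so (iii)⇒(ii)⇒(i). Finally, (2.2) and Proposition 3.2(b) give (i)⇒(iv).

**(b)** We use the identity $\mathcal C(Z^{-1})=-\mathcal C(Z)$, which underlies the known self-duality of the Peaceman–Rachford operator [6]. Fix $\alpha>0$. Take $Y=(\operatorname{null}S)^\perp$, $N=S_Y^{-1}$, $G=H^\dagger$ and the constant step $\tau=\alpha$. Then

$$F=A^\sharp,\qquad U_\tau=-\mathcal C(S/\alpha),\qquad\operatorname{null}G\cap\operatorname{null}(I+U_\tau)=\operatorname{null}H\cap\operatorname{null}S=\{0\}.$$

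By Proposition 3.2 and Lemma 2.2(a), the contraction

$$T^\sharp_\alpha=-\mathcal C(\alpha H^\dagger)\,\mathcal C(S/\alpha)$$

is strongly stable if and only if $e^{-tA^\sharp}$ is.

Let $Q$ be the orthogonal projection onto $\operatorname{null}H$. Then $-\mathcal C(\alpha H^\dagger)=(I-2Q)\mathcal C(H/\alpha)$, so $T_\alpha^\sharp-T_\alpha=-2QT_\alpha$ has finite rank. By Lemma 2.2(b), each of $T_\alpha$ and $T^\sharp_\alpha$ is completely nonunitary exactly when (2.3) holds.

Suppose one of these two contractions is strongly stable. Then (2.3) holds, so the other is completely nonunitary. By Lemma 3.3 the other also belongs to $\mathfrak S$, and hence it is strongly stable. In view of (2.2), convergence for $\alpha$ is equivalent to strong stability of $e^{-tA^\sharp}$, which does not involve $\alpha$.

**(c)** By scaling, assume $\alpha_*=1$. We choose two orthogonal infinite-dimensional subspaces on which $H$ is very small and very large, respectively.

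If $\operatorname{null}H$ is infinite-dimensional, let $X_1=\operatorname{null}H$. Otherwise the range of $H$ is not closed, so its nonzero spectrum accumulates at $0$. In that case choose unit vectors $u_j$, $j\ge1$, in the spectral subspaces of pairwise disjoint sets $\Delta_j\subset(0,2^{-j})$. Let $X_1$ be the closed span of $\operatorname{null}H$ and the $u_j$.

Since $H$ is unbounded, we can also choose unit vectors $v_j$ in the spectral subspaces of pairwise disjoint sets $\Delta_j'\subset(2^j,\infty)$. Let $X_2$ be their closed span, and put $X_3=(X_1\oplus X_2)^\perp$. Write $\Pi_i$ for the orthogonal projection onto $X_i$.

For any $\alpha>0$, the operator $K=\mathcal C(H/\alpha)$ is the identity on $\operatorname{null}H$, and

$$\|(K-I)u_j\|\le2^{1-j}/\alpha,\qquad\|(K+I)v_j\|\le2^{1-j}\alpha .$$

Thus $(K-I)\Pi_1$, $(K+I)\Pi_2$ and their adjoints are of trace class. Consequently $K$ differs by a trace class operator from $I\oplus(-I)\oplus K_3$, where $K_3=\Pi_3K|_{X_3}$. The self-adjoint contraction $K_3$ belongs to $\mathfrak S$, since it is strongly stable on the orthogonal complement of its eigenspaces for $\pm1$.

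Identify each of $X_1$ and $X_2$ with $L^2(1,2)$. Define $S$ to be zero on $X_3$ and, on $X_1\oplus X_2$, multiplication by $iM(\theta)$, where

$$M(\theta)=\begin{pmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{pmatrix},\qquad1<\theta<2 .$$

This $S$ is bounded and skew-adjoint. If both $x$ and $Sx$ lie in $X_1$, then $x=0$. As $\operatorname{null}H\subset X_1$, condition (2.3) holds and $H+S$ is injective. Moreover, $T_\alpha$ is a trace class perturbation of $W_\alpha\oplus K_3$, where

$$W_\alpha=J\,\mathcal C(iM/\alpha),\qquad J=\operatorname{diag}(1,-1).$$

The matrix $M(\theta)$ has eigenvalues $e^{\pm\theta}$ with eigenvectors $(1,\pm1)^T$, and $J$ interchanges these eigenvectors. Hence $W_\alpha^2$ is multiplication by the scalar function

$$\varphi_\alpha(\theta)=\frac{\alpha-ie^{\theta}}{\alpha+ie^{\theta}}\cdot\frac{\alpha-ie^{-\theta}}{\alpha+ie^{-\theta}}=\frac{\alpha^2-1-2i\alpha\cosh\theta}{\alpha^2-1+2i\alpha\cosh\theta}.$$

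For $\alpha=1$ we get $W_1^2=-I$, so $W_1\oplus K_3\in\mathfrak S$. By Lemma 3.3, $T_1\in\mathfrak S$. Being completely nonunitary, $T_1$ is strongly stable.

For $\alpha\ne1$, the argument of $\varphi_\alpha$ is $-2\arctan\bigl(2\alpha\cosh\theta/(\alpha^2-1)\bigr)$, whose derivative does not vanish on $[1,2]$. So $W_\alpha^2$ has absolutely continuous spectral measure. Squaring maps null subsets of the circle to null sets, so $W_\alpha$ is not singular. Thus $W_\alpha\oplus K_3\notin\mathfrak S$, and Lemma 3.3 shows that $T_\alpha$ is not strongly stable. By (2.2), this proves (c). □

The first condition in (3.1) cannot be dropped. If $\sum1/\alpha_k<\infty$ and $A=h$ is a scalar with $0<h<\inf\alpha_k$, then the error factor $\prod(\alpha_k-h)/(\alpha_k+h)$ is nonzero.

The next corollary gives two tests that involve only spectral data. The first contains Theorem 2.1 and extends it to variable parameters.

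**Corollary 3.4.** *Let $A$ be as in (1.1), and $P$ as in Theorem 3.1.*

*(a) Suppose that $H$ is bounded and that the spectrum of $\widehat A$ meets $i\mathbf R$ in an at most countable set. Then (i)–(iv) hold if and only if $\widehat A$ has no eigenvalue in $i\mathbf R$.*

*(b) Suppose that $H$ or $(I+H)^{-1}$ is of trace class. Then (i) and (ii) are each equivalent to the following condition: $\widehat S$ has no absolutely continuous spectrum, and $\operatorname{null}\widehat H$ contains no nonzero closed subspace that reduces $\widehat S$.*

*Proof.* (a) An imaginary eigenvalue clearly contradicts (iv). For the converse, note that $\widehat A^*v=i\xi v$ with $\xi\in\mathbf R$ implies $\widehat Hv=0$, and hence $\widehat Av=-i\xi v$. So $\widehat A^*$ has no imaginary eigenvalue either. The Arendt–Batty–Lyubich–Vũ theorem [1, 14] states that a bounded $C_0$-semigroup is strongly stable if its generator has at most countable spectrum on $i\mathbf R$ and the adjoint of the generator has no eigenvalue there. This gives (iv).

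(b) The hypothesis passes to $\widehat H$. For the second alternative, use $(I+\widehat H)^{-1}=R(P+H)^{-1}R$ and the resolvent identity. We may therefore assume $P=I$.

Either $\mathcal C(H/\alpha)-I$ or $\mathcal C(H/\alpha)+I$ is of trace class. So $T_\alpha$ is a trace class perturbation of one of the unitary operators $\pm\mathcal C(S/\alpha)$. By Lemma 3.3, $T_\alpha\in\mathfrak S$ if and only if $S$ has no absolutely continuous spectrum. Now use (2.2) and (2.3). □

**Example 3.5.** The countability assumption in Corollary 3.4(a) cannot be omitted. On $\ell^2(\mathbf N)$, let $P=I$ and

$$A=\begin{pmatrix}1+3i&1&&\\-1&3i&1&\\&-1&3i&\ddots\\&&\ddots&\ddots\end{pmatrix}.$$

Here $H$ has rank one. The operator $-iS-3I$ is unitarily equivalent to the free Jacobi matrix, whose spectrum $[-2,2]$ is purely absolutely continuous. Hence $\operatorname{Im}\langle Ax,x\rangle\ge\|x\|^2$, and $A$ is boundedly invertible. Since $S$ has no eigenvectors, $A$ has no imaginary eigenvalue.

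Every leading finite section of $A$ satisfies the condition of Theorem 2.1, because an eigenvector of an irreducible tridiagonal matrix has a nonzero first entry. Nevertheless, by Corollary 3.4(b), HSS for $A$ converges for no $\alpha>0$.

## 4 Applications

We first show what Theorem 3.1 says about matrices of growing order. Let $A$ in (1.1) be bounded, let $P=I$, and fix $\alpha>0$. Let $\Pi_n$ be orthogonal projections of finite rank that converge strongly to $I$, and put $H_n=\Pi_nH\Pi_n$ and $S_n=\Pi_nS\Pi_n$.

Given $e\in X$, run the HSS error recursion for the Galerkin matrix $H_n+S_n$ from $e_{n,0}=\Pi_ne$. Let $k_n(e,\varepsilon)$ be the least $k$ such that

$$\|(I+S_n/\alpha)e_{n,k}\|\le\varepsilon,$$

with $k_n=\infty$ if there is none. This error measure is equivalent to $\|e_{n,k}\|$, uniformly in $n$.

**Proposition 4.1.** *In this setting, $\limsup_nk_n(e,\varepsilon)<\infty$ for all $e\in X$ and $\varepsilon>0$ if and only if $e^{-tA}$ is strongly stable.*

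*Proof.* The Cayley transforms of $H_n/\alpha$ and $S_n/\alpha$ converge strongly to those of $H/\alpha$ and $S/\alpha$. For fixed $k$, the vectors $w_{n,k}=(I+S_n/\alpha)e_{n,k}$ therefore converge to $T_\alpha^kw$, where $w=(I+S/\alpha)e$.

If $T_\alpha$ is strongly stable, choose $k$ with $\|T_\alpha^kw\|<\varepsilon$. Then $k_n\le k$ for large $n$. Conversely, suppose $k_n\le k$ for large $n$. Since $\|w_{n,j}\|$ is nonincreasing in $j$, we get $\|T_\alpha^kw\|\le\varepsilon$. As $w$ and $\varepsilon$ are arbitrary, $T_\alpha$ is strongly stable. Now apply (2.2) and Theorem 3.1(a). □

In Example 3.5, each finite section therefore gives a convergent iteration, but for every $\alpha$ there are an initial error and a tolerance for which the iteration counts are unbounded.

Next we consider the operator version of the block tridiagonal systems in [4, §4]. On $X=X_1\oplus\cdots\oplus X_\ell$ with $\ell\ge2$, let

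$$A=\begin{pmatrix}A_1&E_1&&\\-E_1^*&A_2&\ddots&\\&\ddots&\ddots&E_{\ell-1}\\&&-E_{\ell-1}^*&C\end{pmatrix},$$

where all blocks are bounded.

**Theorem 4.2.** *Assume that $A_1+A_1^*\ge cI$ for some $c>0$, that $A_j+A_j^*\ge0$ for $1<j<\ell$, and that $C=C^*\ge0$. Assume also that $E_1,\dots,E_{\ell-2}$ are bounded below and that $\operatorname{null}C\cap\operatorname{null}E_{\ell-1}=\{0\}$. Then $A$ is injective, and PHSS converges for every block diagonal $P$ as in Section 2 and every admissible parameter sequence.*

*Proof.* Suppose that $\xi\in\mathbf R$ and that $(A-i\xi P)x^n\to0$ for unit vectors $x^n$. Taking real parts of inner products with $x^n$ gives $x_1^n\to0$. The first $\ell-2$ block rows then give $x_2^n\to0,\dots,x_{\ell-1}^n\to0$ in turn. The last two rows yield

$$E_{\ell-1}x_\ell^n\to0,\qquad(C-i\xi P_\ell)x_\ell^n\to0,$$

where $P_\ell$ is the last block of $P$. The second relation implies $\xi\langle P_\ell x_\ell^n,x_\ell^n\rangle\to0$. Since $\|x_\ell^n\|\to1$, we have $\xi=0$.

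Any imaginary spectral point of $\widehat A$ lies on the boundary of the spectrum and is therefore an approximate eigenvalue. Hence $0$ is the only possible one. Applying the same argument to a constant sequence shows that a null vector of $A$ has the form $(0,\dots,0,x_\ell)$ with $x_\ell\in\operatorname{null}C\cap\operatorname{null}E_{\ell-1}$. So $A$ is injective, and Corollary 3.4(a) applies. □

For $\ell=2$, this covers saddle-point problems without an inf–sup condition.

For $\ell=3$, "bounded below" cannot be weakened to "injective", although the two agree for matrices. To see this, take $X_j=L^2(1,2)$, $P=I$, $A_1=I$ and $A_2=C=0$. Let $E_1$ be injective and of trace class, and let $E_2$ be multiplication by the independent variable. Replacing $E_1$ by $0$ changes $T_\alpha$ by a trace class operator and produces an absolutely continuous unitary summand on $X_2\oplus X_3$. By Lemma 3.3 and (2.2), the method converges for no $\alpha$.

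Finally, we consider the periodic convection–diffusion equation

$$-u''+u+qu'+\tfrac12q'u=b\qquad\text{in }L^2(\mathbf R/2\pi\mathbf Z), \tag{4.1}$$

where $q$ is real, smooth and not identically zero. Here $Hu=-u''+u$. The operator $Su=qu'+\frac12q'u$ is taken as the generator of the unitary group $u\mapsto(\phi_t')^{1/2}\,u\circ\phi_t$, where $\phi_t$ is the flow of $q$.

**Theorem 4.3.** *For (4.1) with $P=I$, HSS converges for every $\alpha>0$ if $q$ has no zero, and for no $\alpha>0$ if $q$ has a zero.*

*Proof.* The operator $(I+H)^{-1}$ is of trace class, and $\operatorname{null}H=\{0\}$. By Corollary 3.4(b), we need only decide whether $S$ has absolutely continuous spectrum.

Each component of $\{q\ne0\}$ is invariant under the flow. On such a component, the unitary substitution $s=\int dx/q$, $v=|q|^{1/2}u$ transforms $S$ into $d/ds$. If $q$ has no zero, then $s$ ranges over a circle, and $S$ has pure point spectrum. If $q$ has a zero, then $\int dx/|q|$ diverges at both ends of each component, because $q$ is Lipschitz. In that case $S$ has a summand unitarily equivalent to $d/ds$ on $L^2(\mathbf R)$, which is absolutely continuous. □

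In (4.1) we have $H\ge I$ and $\|e^{-tA}\|\le e^{-t}$ for every $q$. So the criterion of Theorem 3.1(a) is false for unbounded $H$, and the different generator in part (b) is needed. The failure here concerns the iterates $x^{(k)}$. The half-step errors $y_k$ do tend to zero, since $\frac4\alpha\sum_k\langle Hy_k,y_k\rangle\le\|w_0\|^2$. This agrees with the known results for a strongly monotone part [12].
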